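\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\parbold}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\op}{op}

\title{Two Samples Are Enough to Match a Verifier\\ in Robust Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust conformal prediction (RCP) keeps its coverage under bounded perturbations by adding labels to the prediction set. An exact verifier adds only the labels that a perturbation could have removed, but it needs white-box access and is intractable. Randomized smoothing treats the model as a black box, and one forward pass is known to make it \emph{valid}. We determine how many passes make it \emph{efficient}. For every norm and every $\eps>0$, two correlated passes give robust sets whose expected growth is at most $1+\eps$ times that of an exact verifier on the same noisy input. This holds at every input and for every measurable model. The noise is proportional to the radius, and for smooth data distributions it costs only a second-order term. Three passes handle threat sets of any shape, and two do not. One pass does not suffice even on the line: at radius $r$, every valid one-sample procedure pays $\Omega(r^{2/3})$ on a problem where the verifier pays $O(r)$.
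\end{abstract}

\section{Introduction}

Conformal prediction (CP) turns the scores of a model into sets that contain the true label with probability $1-\alpha$ \citep{vovk}. Robust CP preserves this guarantee when the test input is perturbed within a radius $r$. It does so by enlarging the sets, and we call the expected enlargement the \emph{price} of robustness.

Existing methods fall into two families. Verification-based RCP bounds the score over the perturbation ball \citep{jeary,massena}. With exact bounds, it adds a label only if the model accepts that label at some possible clean input. Computing such bounds requires the weights and is NP-hard \citep{katz}. Smoothing-based RCP evaluates a black-box model on noisy copies of the input \citep{gendler,yan,cas,bincp}. Zargarbashi, Akhondzadeh and Bojchevski \citep{rcp1} showed that one copy suffices for validity. With Gaussian noise of scale $\sigma$, their method RCP1 replaces $\alpha$ by $\Phi(\Phi^{-1}(\alpha)-r/\sigma)$. This correction is paid even when no perturbation can change any score. Later work shrinks the sets by sampling heavily during calibration \citep{front}. Sampling alone cannot close the gap in general: against $\ell_\infty$ perturbations in $\R^d$, the Gaussian certificate overpays by a factor $\sqrt d$ even with infinitely many samples (Section~\ref{sec:shapes}).

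This leaves a basic question: \emph{How many forward passes does a black-box method need in order to pay no more than an exact verifier?} Up to a factor $1+\eps$, the answer is two for every norm. Our method RCP2 computes the vanilla set at a noisy input. With small probability it computes a second vanilla set at a nearby point, and returns the union or the intersection of the two. We prove the following.

\begin{itemize}
\item \textbf{Two passes match the verifier.} For every model and input, the price of RCP2 is at most $1+\eps$ times the price of an exact verifier on the same noisy input. The schemes for $\ell_2$ and $\ell_\infty$ are explicit (Theorems~\ref{thm:l2} and~\ref{thm:cube}). For $\ell_2$ the noise is Gaussian, with a scale that does not depend on $d$.
\item \textbf{Three passes match it for every shape.} Theorem~\ref{thm:all} covers every compact threat set with the origin in its interior, with no correction to $\alpha$. Two passes suffice exactly when the convex hull has a center of symmetry. For a simplex, two passes lose a factor $d$ (Proposition~\ref{prop:two}).
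\item \textbf{One pass does not.} Whatever noise and calibration rule it uses, a valid procedure that accesses each input through one noisy evaluation pays $\Omega(r^{2/3})$ on a simple instance. There RCP1 attains this rate, while RCP2 and the verifier pay $O(r)$ (Theorem~\ref{thm:one}).
\end{itemize}

The guarantee of RCP2 holds for each input and label, so conditional coverage guarantees also survive the attack. The extra pass can instead be spent during calibration, which leaves one pass at deployment. Outside $\ell_2$ the noise is a large multiple of $r$, so those results are informative for small radii.

\section{Background}

Let $(X_i,Y_i)_{i=1}^{n+1}$ be exchangeable in $\R^d\times\mathcal Y$, and let $s(x,y)$ be a Borel conformity score. If the score has internal randomness, we draw it once per input and condition on it. We write $\mathbb Q(\alpha;\cdot)$ for the $\lfloor\alpha(n+1)\rfloor$-th smallest of $n$ numbers, or $-\infty$ if this index is not positive. At a threshold $q$, the vanilla set is $\gC_0(z)=\{y:s(z,y)\ge q\}$. The size $|\gC|$ is the cardinality in classification and the volume in regression.

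\parbold{Threat model} A \emph{shape} is a compact set $K\subset\R^d$ with the origin in its interior. The adversary replaces $x$ by a point $\tilde x$ of $\gB_r(x)=x-rK$, so the clean input lies in $\tilde x+rK$. For a norm, $K$ is the unit ball and the sign is immaterial. As in \citep{rcp1}, the adversary knows the model, the label and the threshold, but not the noise drawn at test time. A randomized predictor $\gC_r$ is \emph{valid} if
\begin{equation}\label{eq:valid}
\E\Big[\inf_{\tilde x\in\gB_r(X_{n+1})}\Pr\big[Y_{n+1}\in\gC_r(\tilde x)\big]\Big]\ge 1-\alpha ,
\end{equation}
where the inner probability is over the test-time randomness.

\parbold{Exact verification} Our benchmark is
\[
\gV_r(z)=\bigcup_{k\in rK}\gC_0(z+k).
\]
It is the smallest set that contains the vanilla set of every possible clean input. Any sound upper bound on the score, from a Lipschitz constant or a convex relaxation, yields a superset of it.

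\parbold{Randomized smoothing} For a noise vector $E$ and a Borel function $f:\R^d\to\{0,1\}$, put
\[
Pf(x)=\E f(x+E),\qquad Vf(z)=\max_{k\in rK}f(z+k).
\]
The function $Vf$ is the indicator of an analytic set, so its expectations are defined. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. We use two known facts about $E\sim\mathcal N(0,\sigma^2I)$. Suppose that $Pf(x)=\Phi(a)$.
\begin{itemize}
\item[(F1)] $Pf(x+k)\le\Phi(a+\|k\|_2/\sigma)$, with equality for a suitable half-space \citep{cohen}.
\item[(F2)] Let $E'$ be an independent copy of $E$, and let $E_\theta=E\cos\theta+E'\sin\theta$ with $0\le\theta\le\pi/2$. Given $a$, the value $\E[f(x+E)f(x+E_\theta)]$ is largest when $f$ indicates a half-space \citep{borell}.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of our tools.

\section{RCP2: Robust CP with Two Samples}

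\parbold{High level view} For a fixed label, the verifier thickens the acceptance region by $rK$. Its price is concentrated along the boundary of that region. One evaluation cannot tell whether the boundary is near, so a one-sample method must pay everywhere. Two nearby evaluations disagree only if the segment between them crosses the boundary. Their union therefore pays only where the boundary is. We choose the random segment so that the average thickening is $rK$ in every direction. The difficulty is to make this work for arbitrary measurable regions, which may be rough at all scales.

\parbold{Probes} A \emph{probe} is a random triple $(E,T,\op)$. Here $E$ is a noise vector, $T\subset\R^d$ is a finite set containing $0$, and $\op$ is either $\max$ or $\min$. The probe costs $|T|$ passes and accepts with probability
\[
Qf(x)=\E\Big[\op_{t\in T}f(x+E+t)\Big].
\]
We call it \emph{$(\kappa,\eta)$-tight} if, for all Borel $f:\R^d\to\{0,1\}$ and all $x$,
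\begin{equation}\label{eq:tight}
\sup_{k\in rK}Pf(x+k)-\eta\ \le\ Qf(x)\ \le\ Pf(x)+\kappa\,\big[PVf(x)-Pf(x)\big].
\end{equation}
The left inequality gives robustness. The right one compares the price with that of the verifier.

\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Algorithm 1.} RCP2 with a $(\kappa,\eta)$-tight probe.
\begin{enumerate}
\item Compute $S_i=s(X_i+E_i,Y_i)$ for $i\le n$, with independent copies $E_i$ of $E$.
\item Set $q=\mathbb Q(\alpha-\eta;\{S_i\}_{i=1}^n)$.
\item For an input $\tilde x$, draw $(E,T,\op)$ and return $\gC_r(\tilde x)=\{y:\op_{t\in T}s(\tilde x+E+t,y)\ge q\}$.
\end{enumerate}}}
\end{center}

\begin{proposition}\label{prop:cp}
Algorithm 1 is valid. Moreover, conditionally on $q$, for all $x$, $y$ and $\tilde x\in\gB_r(x)$,
\begin{align}
\Pr[y\in\gC_r(\tilde x)]&\ge\Pr[y\in\gC_0(x+E)]-\eta,\label{eq:point}\\
\E|\gC_r(x)|&\le\E|\gC_0(x+E)|+\kappa\,\E|\gV_r(x+E)\setminus\gC_0(x+E)|.\label{eq:size}
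\end{align}
\end{proposition}
\begin{proof}
Let $f=\I[s(\cdot,y)\ge q]$. Thresholding commutes with $\max$ and $\min$, so $\Pr[y\in\gC_r(z)]=Qf(z)$. Since $x\in\tilde x+rK$, the left side of \eqref{eq:tight} at $\tilde x$ gives \eqref{eq:point}. Summing or integrating the right side over $y$ gives \eqref{eq:size}. The noisy scores are exchangeable, so $\Pr[Y_{n+1}\in\gC_0(X_{n+1}+E)]\ge1-\alpha+\eta$. Together with \eqref{eq:point}, this gives \eqref{eq:valid}.
\end{proof}

Inequality \eqref{eq:point} can be averaged over any class, group of clean inputs or calibration set. Every such conditional guarantee of the noise-augmented vanilla predictor thus holds under attack, with a loss of $\eta$.

\parbold{The Euclidean probe} Let $E\sim\mathcal N(0,\sigma^2I)$, $p\in(0,1]$ and $\theta\in(0,\pi/2]$. Evaluate at $x+E$. With probability $p$, also evaluate at $x+E_\theta$ and take the maximum. Put
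\[
\mu=\frac r\sigma,\qquad L=\frac{\theta}{\sqrt{2\pi}\,\mu},\qquad J_\theta(a)=\frac1{2\pi}\int_0^\theta\exp\Big(-\frac{a^2}{1+\cos t}\Big)dt .
\]

\begin{theorem}\label{thm:l2}
For the $\ell_2$ ball in any dimension, this probe is $(\kappa,\eta)$-tight with
\[
\kappa=\frac{p}{1-e^{-1/L}},\qquad \eta=\sup_{a\in\R}\big\{\Phi(a+\mu)-\Phi(a)-pJ_\theta(a)\big\}.
\]
In particular, let $\eps\in(0,1]$, $\eta_0\in(0,1/e]$ and $\sigma\ge6r\eps^{-3/2}\sqrt{\log(1/\eta_0)}$. Then $p=\eps$ and $\theta=\sqrt{2\pi}\,e^\eps\mu/\eps$ give a $(1+3\eps,\eta_0)$-tight probe.
\end{theorem}
\begin{proof}
Take $x=0$. We have $Qf(0)-Pf(0)=p\Pr[f(E)=0,\,f(E_\theta)=1]$.

\emph{Robustness.} If $Pf(0)\in\{0,1\}$, then $f$ is constant almost everywhere and there is nothing to prove. Otherwise let $Pf(0)=\Phi(a)$. For two standard normals with correlation $\rho$, the probability that both are below $a$ has derivative $e^{-a^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$ in $\rho$. Integrating from $\cos\theta$ to $1$ shows that $\Pr[f(E)=0,f(E_\theta)=1]=J_\theta(a)$ for a half-space. By (F2), every $f$ satisfies $Qf(0)\ge\Phi(a)+pJ_\theta(a)$. Now apply (F1).

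\emph{Price.} We may assume that $A=\{f=1\}$ is nonempty. Let $c=1/(1-e^{-1/L})$ and $\chi(u)=(c-(c-1)e^{u/L})_+$. Then $\chi(0)=1$, $\chi$ vanishes on $[1,\infty)$, and $\chi+L|\chi'|=c$ on $(0,1)$. The function $g=\chi(\dist(\cdot,A)/r)$ is Lipschitz and $g\ge f$. Its gradient vanishes almost everywhere on $\{g=0\}\cup\{g=1\}$, and $Vf=1$ wherever $g>0$. Hence
\[
g-f+Lr\|\nabla g\|_2\le c\,(Vf-f)\quad\text{almost everywhere.}
\]
For each $t$, the vectors $E_t$ and $\frac{d}{dt}E_t$ are independent with the law of $E$. Therefore
\[
\E\big(g(E_\theta)-g(E)\big)_+\le\int_0^\theta\E\Big(\nabla g(E_t)\cdot\tfrac{d}{dt}E_t\Big)_+dt=\frac{\sigma\theta}{\sqrt{2\pi}}\,\E\|\nabla g(E)\|_2=Lr\,\E\|\nabla g(E)\|_2 .
\]
Since $\max(f(E),f(E_\theta))\le g(E)+(g(E_\theta)-g(E))_+$, we obtain $Qf(0)-Pf(0)\le pc\,[PVf(0)-Pf(0)]$.

\emph{Parameters.} We have $\mu\le\eps^{3/2}/6$, so $\theta<\pi/2$. Also $L=e^\eps/\eps$ and $c\le L+1$, so $\kappa\le e^\eps+\eps\le1+3\eps$. Use $1/(1+\cos t)=\frac12(1+\tan^2\frac t2)$ and $\tan\frac\theta2\le2\theta/\pi$ to get
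\[
pJ_\theta(a)\ge\mu\phi(a)\exp\big(\eps-10a^2\mu^2/\eps^2\big),\qquad\text{while}\qquad \Phi(a+\mu)-\Phi(a)\le\mu\phi(a)e^{\mu|a|}.
\]
Let $a_0=\eps^{3/2}/(4\mu)\ge3/2$. For $|a|\le a_0$, the first bound exceeds the second. For $|a|>a_0$, the second is at most $\mu\phi(a_0)e^{1/4}\le e^{-a_0^2/2}\le\eta_0$.
\end{proof}

The exact formulas are useful at ordinary noise levels. For $\sigma=0.5$ and $r=0.125$, the choice $p=1$ and $\theta=\pi/4$ gives $\eta\approx0.002$ and $\kappa\approx1.8$.

\subsection{Matching the Verifier for All Shapes}\label{sec:shapes}

\parbold{The $\ell_\infty$ ball} Here the Gaussian certificate is not tight, however many samples are used. Let the noise have any invertible covariance $\Sigma$. The certificate raises $\Phi(a)$ to $\Phi(a+\mu)$, where
\[
\mu^2=\max_{\|k\|_\infty\le r}k^\top\Sigma^{-1}k\ge r^2\operatorname{tr}\Sigma^{-1}\ge r^2d/\Sigma_{ii}
\]
and $i$ is the coordinate of largest variance. Apply it to $f_t(z)=\I[z_i\ge t]$ and integrate the increase over $t$. The result is $\mu\sqrt{\Sigma_{ii}}\ge r\sqrt d$, whereas the verifier pays $r$. A second pass that changes one random coordinate removes this factor.

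\begin{theorem}\label{thm:cube}
Let $K=[-1,1]^d$, $\eps\in(0,1/2]$, $\ell=2dr/\eps$ and $\sigma=4dr/\eps^2$. Let $E$ have independent coordinates, each the sum of a Laplace variable of scale $\sigma$ and an independent uniform variable on $[-\ell/2,\ell/2]$. With probability $\eps e^\eps$, take the maximum over $T=\{0,\xi\}$, where $\xi$ is uniform on the $2d$ vectors $\pm\ell e_i$. Otherwise let $T=\{0\}$. This probe is $(1+4\eps,0)$-tight.

Noise of order $dr$ is necessary: every $(\kappa,0)$-tight probe with at most two passes has $\frac1d\E\|E\|_1\ge dr/(6e)$.
\end{theorem}

\parbold{Arbitrary shapes} Write $h_K(u)=\max_{k\in K}k\cdot u$ for the support function. A union along a random segment $[0,\xi]$ moves the half-space $\{u\cdot z\ge t\}$ by $\E(u\cdot\xi)_+$ on average. Shapes with such a support function are called zonoids. Most norm balls, including the $\ell_1$ ball for $d\ge3$, are not zonoids, so unions cannot match the verifier for them.

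We therefore take \emph{intersections} as well, which give back what the unions overpay in some directions. Intersections remove labels, and on a rough region they could remove too many. We prevent this by drawing the length of the probe from many widely separated scales. On average over the scales, every measurable region responds to the probe like a smooth one.

\begin{theorem}\label{thm:all}
For every shape $K$ and $\eps\in(0,1)$ there is $\Lambda=\Lambda(K,\eps)$ with the following property. For all $r>0$ and $\sigma\ge\Lambda r$, there is a $(1+\eps,0)$-tight probe whose noise has density proportional to $e^{-\|z\|_2/\sigma}$. It uses at most three passes, and more than one with probability at most $\eps$. If $\conv K$ has a center of symmetry, and in particular for every norm, it uses at most two passes.
\end{theorem}

Both proofs are in Appendix~\ref{app:theory}. So far the verifier has received the same noisy input as RCP2. For smooth data, the comparison extends to a verifier that sees no noise at all.

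\begin{corollary}\label{cor:clean}
Let $\mathcal Y$ be finite, and let $(X,Y)$ have densities $\rho_y$ with integrable second derivatives. Fix $K$ and $\eps$, and use the probe of Theorem~\ref{thm:all} with $\sigma=\Lambda r$. Uniformly over all scores and thresholds,
\begin{align*}
\E\inf_{\tilde x\in\gB_r(X)}\Pr[Y\in\gC_r(\tilde x)]&\ge\Pr[Y\in\gC_0(X)]-O(r^2),\\
\E|\gC_r(X)|&\le\E|\gC_0(X)|+(1+\eps)\,\E|\gV_r(X)\setminus\gC_0(X)|+O(r^2).
\end{align*}
\end{corollary}
\begin{proof}
The noise is centered, so Taylor's formula gives $\|\E\rho_y(\cdot-E)-\rho_y\|_{L^1}\le\frac12\E\|E\|_2^2\,\|\nabla^2\rho_y\|_{L^1}=O(r^2)$. Thus $(X+E,Y)$ and $(X,Y)$ are within $O(r^2)$ in total variation. Apply \eqref{eq:point} and \eqref{eq:size}.
\end{proof}

\subsection{Extension to Calibration-Time Robustness and Risk Control}

Integrating \eqref{eq:tight} over the level sets $\{f>t\}$ extends it to functions with values in $[0,1]$. Let $\mathcal L(z,y;\lambda)\in[0,1]$ be a loss that is right-continuous and non-increasing in $\lambda$, and zero at the largest $\lambda$. Take a probe for the shape $-K$. With an independent draw for each calibration point, replace its loss by $\op_{t\in T}\mathcal L(X_i+E+t,Y_i;\lambda)$. The new losses are exchangeable and have the same properties in $\lambda$. For $\alpha-\eta\ge1/(n+1)$, conformal risk control \citep{crc} returns $\hat\lambda$ at which the new loss of the test point has mean at most $\alpha-\eta$. The left side of \eqref{eq:tight} gives
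\[
\E\Big[\sup_{\tilde x\in\gB_r(X_{n+1})}\E_E\,\mathcal L(\tilde x+E,Y_{n+1};\hat\lambda)\Big]\le\alpha .
\]
By the right side, at every $\lambda$ the calibration risk grows by at most $\kappa$ times as much as it would under exact worst-case losses on the noisy inputs. For the miscoverage loss, the deployed predictor is $\gC_0(\tilde x+E)$. It differs from RCP1 only in its threshold.

\section{Lower Bounds}

\parbold{One sample} A \emph{one-sample procedure} processes the $n$ calibration inputs and then the test input. For each, it chooses an offset and observes the scores of all labels at the input plus that offset. It has no other access to the inputs. The offsets and the output set may depend arbitrarily on the calibration labels, earlier observations and private randomness. We call the procedure valid if it satisfies \eqref{eq:valid} for every score and all i.i.d.\ data. RCP1 is such a procedure for any additive noise.

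Fix $\alpha\in(0,1/4)$ and $K=[-1,1]$, and define $b$ by $\Phi(b)=2\sqrt\alpha$. Consider two labels and
\begin{equation}\label{eq:instance}
X\sim\mathcal N(0,1),\qquad\Pr[Y=1\mid X]=\tfrac12\Phi(X),\qquad s(z,0)=1,\qquad s(z,1)=\I[z\ge b].
\end{equation}
The vanilla set at $q=1$ has coverage $1-\Phi(b)^2/4=1-\alpha$ and expected size $S^\star=2-\Phi(b)$. The verifier's expected size is $S^\star+\phi(b)r+O(r^2)$.

\begin{theorem}\label{thm:one}
There are $c,r_0>0$, depending only on $\alpha$, such that for all $r\le r_0$ and all $n$, every valid one-sample procedure has expected size at least $S^\star+c\,r^{2/3}$ on the unperturbed instance \eqref{eq:instance}.
\end{theorem}

Using only the first coordinate extends the theorem to every dimension and every $\ell_p$ ball.

The exponent is sharp. Break ties at random and let $n\to\infty$. Gaussian noise changes the coverage and the size at $q=1$ by $O(\sigma^2)$. Calibrating at level $\alpha-\zeta$ then gives size $S^\star+O(\sigma^2+\zeta)$. RCP1 has $\zeta=O(r/\sigma)$, so it pays $O(r^{2/3})$ at $\sigma=r^{1/3}$. For RCP2, use Theorem~\ref{thm:l2} with $\eta_0=r^2$, $\eps=r^{1/4}$ and the smallest allowed $\sigma$. By \eqref{eq:size}, its size is at most $S^\star+(1+o(1))\phi(b)r$.

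\parbold{Two samples} The third pass in Theorem~\ref{thm:all} is necessary, even if the rule is not a probe.

\begin{proposition}\label{prop:two}
Let a randomized rule evaluate $f$ at two adaptively chosen points and output a bit. Suppose that these points and the noise $E$ have finite means, and that the acceptance probability $Qf$ satisfies \eqref{eq:tight} with $\eta=0$. Then $\kappa\conv K$ contains a translate of $-\conv K$.
\end{proposition}

The least such $\kappa$ is the Minkowski asymmetry of $\conv K$. It equals $1$ exactly when there is a center of symmetry, and it equals $d$ for a simplex.

\parbold{Limitations} The constant $\Lambda$ in Theorem~\ref{thm:all} is not explicit, and our proof makes it very large. We do not know whether it can be polynomial in $d$ for the $\ell_1$ ball. Like RCP1, our sets are random and need fresh noise that is hidden from the adversary, whereas a verifier protects against all perturbations at once. Theorem~\ref{thm:one} does not cover procedures that also learn from the raw inputs. We report no experiments.

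\section{Conclusion}

One forward pass makes conformal prediction robust, but its price can exceed that of exact verification by an unbounded factor. A second, correlated pass brings the factor down to $1+\eps$ for every norm, and a third does so for every shape. Neither number can be lowered. No assumption on the model is needed, and for smooth data the noise costs only a second-order term. To first order in the radius, black-box sets can therefore be as small as those of an exact white-box verifier.

\begin{thebibliography}{99}
\bibitem{crc} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.
\bibitem{blum} A. Blum, T. Dick, N. Manoj, H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
\bibitem{borell} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete 70, 1985.
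\bibitem{cheeger} J. Cheeger. Quantitative differentiation: a general formulation. Comm. Pure Appl. Math. 65, 2012.
\bibitem{cohen} J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
\bibitem{duchi} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory 61, 2015.
\bibitem{elsey} M. Elsey, S. Esedo\=glu. Threshold dynamics for anisotropic surface energies. Math. Comp. 87, 2018.
\bibitem{front} Front-loaded robust conformal prediction: heavy calibration, minimal test-time cost. ICML, 2026. \url{https://icml.cc/virtual/2026/poster/64333}.
\bibitem{gendler} A. Gendler, T.-W. Weng, L. Daniel, Y. Romano. Adversarially robust conformal prediction. ICLR, 2022.
\bibitem{jeary} L. Jeary, T. Kuipers, M. Hosseini, N. Paoletti. Verifiably robust conformal prediction. arXiv:2405.18942, 2024.
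\bibitem{katz} G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: an efficient SMT solver for verifying deep neural networks. CAV, 2017.
\bibitem{kothari} P. Kothari, A. Nayyeri, R. O'Donnell, C. Wu. Testing surface area. SODA, 2014.
\bibitem{ledoux} M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bull. Sci. Math. 118, 1994.
\bibitem{ludwig} M. Ludwig. Anisotropic fractional perimeters. J. Differential Geom. 96, 2014.
\bibitem{massena} T. Massena et al. Efficient robust conformal prediction via Lipschitz-bounded networks. 2025.
\bibitem{mohapatra} J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, L. Daniel. Higher-order certification for randomized smoothing. NeurIPS, 2020.
\bibitem{neeman} J. Neeman. Testing surface area with arbitrary accuracy. STOC, 2014.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
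\bibitem{vovk} V. Vovk, A. Gammerman, G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{yan} G. Yan, Y. Romano, T.-W. Weng. Provably robust conformal prediction with improved efficiency. ICLR, 2024.
\bibitem{yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.
\bibitem{cas} S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Robust yet efficient conformal prediction sets. ICML, 2024.
\bibitem{rcp1} S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. One sample is enough to make conformal prediction robust. NeurIPS, 2025. arXiv:2506.16553.
\bibitem{proxy} S. H. Zargarbashi, M. S. Akhondzadeh, A. Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.
\bibitem{bincp} S. H. Zargarbashi, A. Bojchevski. Robust conformal prediction with a single binary certificate. ICLR, 2025.
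\end{thebibliography}

\appendix
\section{Related Work}\label{app:related}

Gendler et al.\ \citep{gendler} introduced smoothing to RCP, and Yan et al.\ \citep{yan} accounted for the Monte Carlo error. CAS \citep{cas} and BinCP \citep{bincp} reduced the set size and the number of samples, and RCP1 \citep{rcp1} reached one sample. Its successors \citep{front,proxy} keep inference cheap and allow many samples per calibration point. The certificates in this line use the law of the score under independent noise. For $\ell_2$, Gaussian isoperimetry shows that the certificate (F1), evaluated at the exact probability, pays no more than the verifier. Theorem~\ref{thm:l2} approaches this with two passes. Inequality \eqref{eq:point} is the pointwise property discussed in \citep{rcp1}, where a marginal guarantee is proved.

Mohapatra et al.\ \citep{mohapatra} tighten certificates by estimating gradients of the smoothed model from many samples. The known obstructions for $\ell_\infty$ \citep{yang,blum} concern the amount of noise. They are consistent with Theorem~\ref{thm:cube}, which removes the dimension from the price only. A gap between one and two evaluations is also known in zeroth-order optimization \citep{duchi}.

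Our tools come from geometry. Kothari et al.\ \citep{kothari} and Neeman \citep{neeman} test surface area with correlated pairs of queries, following Buffon's needle. The rotation argument in Theorem~\ref{thm:l2} is that of Maurey and Pisier, and the resulting inequality for sets is due to Ledoux \citep{ledoux}. Pair interactions approximate anisotropic perimeters \citep{ludwig}, and Elsey and Esedo\=glu \citep{elsey} identified the zonoid obstruction for positive kernels. Lemma~\ref{lem:dense} is a form of the classical density of generalized zonoids and generalized triangle bodies \citep{schneider}. Averaging over scales is the standard device of quantitative differentiation \citep{cheeger}. To our knowledge, the two-sided bound \eqref{eq:tight} with a bounded number of passes and the lower bounds on that number are new.

\section{Supplementary to Theory}\label{app:theory}

In the two upper bounds we take $x=0$ and write $w$ for the density of $E$. Put
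\[
\av g=\int gw,\qquad G_T(g)=\Big\langle\sup_{t\in T}g(\cdot+t)-g\Big\rangle,\qquad\Delta=G_{rK}(f)=PVf(0)-Pf(0).
\]

\subsection{Proof of Theorem~\ref{thm:cube}}

Let $p=\eps e^\eps$ and $G(\xi)=G_{\{0,\xi\}}(f)$. Then $Qf(0)-Pf(0)=\frac p{2d}\sum_{i,\pm}G(\pm\ell e_i)$. Let $w_i$ be the density of the noise without the uniform summand in coordinate $i$. A translation by $v$ changes $w$ and $w_i$ by a factor of at most $e^{\|v\|_1/\sigma}$. In particular $w_i\le e^{\ell/2\sigma}w$.

\emph{Robustness.} Differentiating the average over the uniform summand gives
\[
\partial_iPf(v)=\frac1\ell\int\big(f(z+\ell e_i)-f(z)\big)\,w_i\big(z-v+\tfrac\ell2e_i\big)\,dz .
\]
For $\|v\|_\infty\le r$, the weight is at most $e^{(\ell+dr)/\sigma}w(z)\le e^\eps w(z)$. Thus $\partial_iPf(v)\le e^\eps G(\ell e_i)/\ell$, and symmetrically $-\partial_iPf(v)\le e^\eps G(-\ell e_i)/\ell$. Integrating along the segment from $0$ to $k\in rK$ gives
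\[
Pf(k)-Pf(0)\le\frac{re^\eps}\ell\sum_{i,\pm}G(\pm\ell e_i)=Qf(0)-Pf(0).
\]

\emph{Price.} Let $g=(1-\dist_\infty(\cdot,\{f=1\})/r)_+$. Then $f\le g\le Vf$, and $r\|\nabla g\|_1\le Vf-f$ almost everywhere. For $\xi=\pm\ell e_i$,
\[
G(\xi)\le\av{g-f}+\av{(g(\cdot+\xi)-g)_+}\le\Delta+e^{\ell/\sigma}\av{(\xi\cdot\nabla g)_+}.
\]
The average of $(\xi\cdot\nabla g)_+$ over $\xi$ is $\ell\|\nabla g\|_1/(2d)\le(Vf-f)/\eps$. Hence
\[
Qf(0)-Pf(0)\le(\eps e^\eps+e^{3\eps/2})\Delta\le(1+4\eps)\Delta .
\]

\emph{Necessary noise.} Consider any two-pass probe with $\eta=0$, and let $\nu$ be the expected counting measure of its query points. It has mass at most $2$, and $\Pr[E+k\in A]\le\nu(A)$ for all Borel $A$ and all $k\in rK$. Convolving both measures with an arbitrarily narrow Gaussian preserves this. We may therefore assume that they have continuous densities with $w(z-k)\le\nu(z)$.

Let $\bar\sigma=\E\|E\|_1/d$, which we may assume finite, and let $D$ be the $\ell_1$ ball of radius $2d\bar\sigma$. Then $\Pr[E\in D]\ge1/2$ and $|D|^{1/d}\le4e\bar\sigma$. Apply the Brunn--Minkowski inequality to the sets $A_t=D\cap\{w>t\}$:
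\[
2\ge\int_0^\infty|A_t+rK|\,dt\ge\Big(1+\frac r{2e\bar\sigma}\Big)^d\int_0^\infty|A_t|\,dt\ge\frac12\Big(1+\frac r{2e\bar\sigma}\Big)^d.
\]
Since $4^{1/d}-1\le3/d$, we get $\bar\sigma\ge dr/(6e)$.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

A \emph{triple} is a set $\{0,a,b\}$, with repetitions allowed, and a \emph{pair} is a set $\{0,a\}$. In this subsection $|\cdot|$ is the Euclidean norm and $B$ is its unit ball.

\begin{lemma}\label{lem:dense}
For every shape $K$ and $\gamma>0$ there are finitely many triples $T_i\subseteq B$ and reals $c_i$ such that $|h_K(u)-\sum_ic_ih_{T_i}(u)|\le\gamma|u|$ for all $u$. If $\conv K$ has a center of symmetry, pairs suffice.
\end{lemma}
\begin{proof}
By homogeneity and the Hahn--Banach theorem, it suffices to show that a finite signed measure $\nu$ on the unit sphere that annihilates all the $h_T$ also annihilates $h_K$. Choose a unit vector $e$ with $|\nu|(e^\perp)=0$.

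We first claim the following, for $\varphi(t)=t_+$ or $\varphi(t)=|t|$. If $\int_{e\cdot u>0}\varphi(a\cdot u)\,d\nu=0$ for all $a$, then $\nu$ vanishes on $\{e\cdot u>0\}$. To see this, push $(e\cdot u)\,d\nu$ forward from that hemisphere under the injective map $u\mapsto u/(e\cdot u)$. The image $\tilde\nu$ has a finite first moment. Replacing $a$ by $a-te$ gives $\int\varphi(a\cdot v-t)\,d\tilde\nu(v)=0$ for all $a$ and $t$. Two distributional derivatives in $t$ show that all one-dimensional marginals of $\tilde\nu$ vanish. So its Fourier transform vanishes, which proves the claim.

Suppose that $\nu$ annihilates all triples. As $\lambda\to\infty$,
\[
\max(0,a\cdot u,-\lambda e\cdot u)-\max(0,-\lambda e\cdot u)\ \longrightarrow\ (a\cdot u)_+\,\I[e\cdot u>0]
\]
boundedly off $e^\perp$. The claim, applied to $e$ and to $-e$, gives $\nu=0$.

Suppose that $\nu$ annihilates all pairs. Then it annihilates $a\cdot u$ and $|a\cdot u|$ for every $a$. The claim with $\varphi=|\cdot|$ shows that the even part of $\nu$ is zero. If $\conv K$ has a center of symmetry, then $h_K$ is an even function plus a linear one, so $\nu$ annihilates it.
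\end{proof}

\parbold{Scales} Rescale space and rename $rK$ as $K$, so that $B\subseteq K\subseteq RB$. Implied constants below depend only on $d$ and $R$. Fix an integer $M\ge3R$, to be chosen later, and let $\sigma\ge M^{2M+4}$. Every translation $v$ used below has $|v|\le3M^{2M+1}$, so
\begin{equation}\label{eq:shift}
\av{g(\cdot+v)}\le(1+1/M)\av g\qquad\text{for all }g\ge0 .
\end{equation}
Fix a smooth probability density $\psi$ supported in $B$, and let $\psi_\tau=\tau^{-d}\psi(\cdot/\tau)$. For $0\le j\le M$ put
\[
\ell_j=M^{2j},\qquad\tau_j=M\ell_j,\qquad F_j=f*\psi_{\tau_j}.
\]
Thus $\ell_j$ is $M$ times larger than $\tau_{j-1}$ and $M$ times smaller than $\tau_j$. For smooth $F$, let $H_T(F)=\av{h_T(\nabla F)}$. We measure all errors by
\[
N=\E\,G_{\{0,U\}}(f),\qquad U\text{ uniform on }B .
\]
Since $B\subseteq K$, we have $N\le\Delta$.

\parbold{Step 1: $N$ controls every scale} Let $D(v)=\av{|f(\cdot+v)-f|}$. By \eqref{eq:shift}, $D(u)\le G_{\{0,u\}}(f)+2G_{\{0,-u\}}(f)$, so $\E D(U)\le3N$. For $|v|\le1$, average the inequality $D(v)\le D(u)+2D(u-v)$ over $u\in v/2+B/2$. Both $u$ and $u-v$ have density at most $2^d$ times that of $U$, so $D(v)=O(N)$. Splitting a longer vector into steps of length at most one and using \eqref{eq:shift} gives
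\begin{equation}\label{eq:D}
D(v)=O\big((1+|v|)N\big).
\end{equation}
Derivatives of $\psi$ have integral zero. Hence each of
\[
|F_j(z)-f(z)|,\qquad\tau_j|\nabla F_j(z)|,\qquad\tau_j^2\sup_{|t|\le\tau_j}\|\nabla^2F_j(z+t)\|
\]
is at most a constant times $\tau_j^{-d}\int_{|v|\le2\tau_j}|f(z+v)-f(z)|\,dv$. By \eqref{eq:D},
\begin{equation}\label{eq:moll}
\av{|F_j-f|}=O(\tau_jN),\qquad\av{|\nabla F_j|}=O(N),\qquad\Big\langle\sup_{|t|\le\tau_j}\|\nabla^2F_j(\cdot+t)\|\Big\rangle=O(N/\tau_j).
\end{equation}
The estimates \eqref{eq:D} and \eqref{eq:moll} also hold for $1-f$ and $1-F_j$, with the same $N$.

\parbold{Step 2: a lower bound from the coarser scale} Let $T$ be compact with $0\in T\subseteq RB$, and let $1\le\ell\le\ell_j$. A supremum of averages is at most the average of the suprema, so \eqref{eq:shift} gives $G_{\ell T}(F_j)\le(1+1/M)G_{\ell T}(f)$. Taylor's formula and \eqref{eq:moll} give $G_{\ell T}(F_j)\ge\ell H_T(F_j)-O(\ell^2N/\tau_j)$. Therefore
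\begin{equation}\label{eq:low}
H_T(F_j)\le(1+1/M)\,G_{\ell T}(f)/\ell+O(N/M).
\end{equation}
The same holds for $1-f$ and $1-F_j$.

\parbold{Step 3: for triples, this bound is tight on average} Let $T=\{t_0,t_1,t_2\}\subseteq B$ be a triple. For $1\le j\le M$ put
\[
a_j=G_{\ell_jT}(f)/\ell_j-H_T(F_j),\qquad b_j=G_{\ell_jT}(1-f)/\ell_j-H_T(1-F_j).
\]
Both $G$-terms are $O(\ell_jN)$ by \eqref{eq:D}. So \eqref{eq:low} gives $a_j,b_j\ge-O(N/M)$.

The range of three real numbers is half the sum of their pairwise distances. Hence
\begin{align*}
G_{\ell_jT}(f)+G_{\ell_jT}(1-f)&=\tfrac12\sum_{m<m'}\av{|f(\cdot+\ell_jt_m)-f(\cdot+\ell_jt_{m'})|},\\
\Gamma_j:=H_T(F_j)+H_T(1-F_j)&=\tfrac12\sum_{m<m'}\av{|(t_m-t_{m'})\cdot\nabla F_j|}.
\end{align*}
On the right of the first line, replace $f$ by $F_{j-1}$. By \eqref{eq:shift} and \eqref{eq:moll}, this costs $O(\tau_{j-1}N)=O(\ell_jN/M)$. Integrating $\nabla F_{j-1}$ along the three edges bounds the new expression by $(1+1/M)\ell_j\Gamma_{j-1}$. Since every $\Gamma_j$ is $O(N)$, we get
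\[
a_j+b_j\le\Gamma_{j-1}-\Gamma_j+O(N/M).
\]
The sum over $j$ telescopes and is at most $O(N)$. Combining this with the lower bounds on $a_j$ and $b_j$ gives
\begin{equation}\label{eq:avg}
\Big|\frac1M\sum_{j=1}^Ma_j\Big|+\Big|\frac1M\sum_{j=1}^Mb_j\Big|=O(N/M).
\end{equation}

\parbold{Step 4: the probe} Take $c_i$ and $T_i$ from Lemma~\ref{lem:dense}, and let $W=\sum_i|c_i|$. Independently of $E$, choose one of the following actions.
\begin{itemize}
\item For each $i$ and $1\le j\le M$, with probability $|c_i|/(M\ell_j)$: take the maximum over $\ell_jT_i$ if $c_i>0$, and the minimum over $-\ell_jT_i$ if $c_i<0$.
\item With probability $\eps/2$: take the maximum over $\{0,U\}$.
\item Otherwise let $T=\{0\}$.
\end{itemize}
The first two items have total probability at most $W/M^2+\eps/2$. A minimum over $-\ell_jT_i$ changes the acceptance probability by $-G_{-\ell_jT_i}(1-f)$, and $H_{-T_i}(1-F_j)=H_{T_i}(F_j)$. Put $\bar H=\frac1M\sum_{j=1}^MH_K(F_j)$. By \eqref{eq:avg}, Lemma~\ref{lem:dense} and \eqref{eq:moll},
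\begin{equation}\label{eq:Q}
\Big|Qf(0)-Pf(0)-\bar H-\frac\eps2N\Big|=O\big((\gamma+W/M)N\big).
\end{equation}

\parbold{Step 5: the two inequalities} Apply \eqref{eq:low} with $T=K$ and $\ell=1$ to get
\begin{equation}\label{eq:up}
\bar H\le(1+1/M)\Delta+O(N/M).
\end{equation}
Next let $k\in K$. We have $Pf(k)-Pf(0)=\int f\,(w(\cdot-k)-w)$ and $|w(\cdot-k)-w|=O(w/\sigma)$. Replacing $f$ by $F_j$ in this integral therefore costs $O(\tau_jN/\sigma)=O(N/M)$. Since $k\cdot\nabla F_j\le h_K(\nabla F_j)$ and $h_K\ge0$, \eqref{eq:shift} gives
\[
\av{F_j(\cdot+k)-F_j}=\int_0^1\av{k\cdot\nabla F_j(\cdot+tk)}dt\le(1+1/M)H_K(F_j).
\]
Averaging over $j$ and using $H_K(F_j)=O(N)$, we obtain
\begin{equation}\label{eq:down}
Pf(k)-Pf(0)\le\bar H+O(N/M).
\end{equation}
Choose first $\gamma$, which fixes $W$, and then $M$. We require that the error terms in \eqref{eq:Q}--\eqref{eq:down} sum to at most $\eps N/4$, that $1/M\le\eps/4$, and that $W/M^2\le\eps/2$. These choices do not depend on $f$. Since $N\le\Delta$,
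\[
Pf(k)-Pf(0)\le Qf(0)-Pf(0)\le(1+\eps)\Delta .
\]
Undoing the rescaling turns $\sigma\ge M^{2M+4}$ into $\sigma\ge\Lambda(K,\eps)\,r$.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

The proof shows that small sets force small offsets. With small offsets, the procedure must over-cover, because it cannot tell \eqref{eq:instance} from a much more fragile instance.

\parbold{Small sets force small offsets} Let $\pi_y(x)=\Pr[Y=y\mid X=x]$ and $\lambda=2/\Phi(b)$. Let $u_y(x)$ be the probability that the procedure includes $y$ at the test input $x$. Let $u^\star_y(x)$ indicate the vanilla set at $q=1$, and let $\mathrm{cov}$ be the coverage on the unperturbed instance. Then
\begin{equation}\label{eq:regret}
\E|\gC_r(X)|-S^\star=\mathcal R+\lambda\,\big(\mathrm{cov}-(1-\alpha)\big),\qquad\mathcal R=\E\sum_y\big(1-\lambda\pi_y(X)\big)\big(u_y(X)-u_y^\star(X)\big).
\end{equation}
We have $u_y^\star=1$ exactly when $\lambda\pi_y\ge1$, so every summand of $\mathcal R$ is nonnegative. Validity gives $\mathrm{cov}\ge1-\alpha$.

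Each observation is one bit, the score of label $1$. Let $\mathcal W$ consist of the calibration labels and observations and all the private randomness. It is independent of the test point. It determines the test offset $e$ and the map from the last bit to the output. Call $\mathcal W$ \emph{faithful} if label $1$ is included exactly when this bit is $1$.

For a faithful $\mathcal W$, the conditional contribution of label $1$ to $\mathcal R$ is
\[
\frac{(\Phi(b)-\Phi(b-e))^2}{2\Phi(b)}\ge c_1\min(e^2,1),
\]
where $c_1>0$ depends only on $\alpha$. Any other $\mathcal W$ includes label $1$ on all of $(-\infty,b)$ or excludes it on all of $[b,\infty)$. After decreasing $c_1$, it contributes at least $c_1$.

Let $m(e)=\Pr[X+e<b\mid Y=1]=\Phi(b-e)^2$. This function is $1$-Lipschitz. Put
\[
m_0=m(0)=4\alpha,\qquad c_0=\tfrac18\min(m_0,1-m_0),\qquad\omega=r^{-1/3}.
\]
Take $r$ so small that $\omega\ge1$ and $\omega r\le c_0$. Call $\mathcal W$ \emph{good} if it is faithful and $|e|\le c_0/\omega$. If $\mathcal R\ge c_1c_0^2r^{2/3}/4$, then \eqref{eq:regret} proves the theorem. Otherwise $\mathcal W$ is good with probability at least $3/4$, which we now assume.

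\parbold{An indistinguishable instance} Describe a data point by its label and its \emph{response}, the function that sends an offset to the observed bit. Keep the law of the labels, for which $\Pr[Y=1]=1/4$, and keep the law of the responses for label $0$. Give each point with label $1$ the response
\[
e\mapsto\I\big[\operatorname{frac}(U+\omega e)\ge m(e)\big],\qquad U\text{ uniform on }[0,1).
\]
For each fixed offset and label, the bit has the same law as before. Each point is evaluated only once, so the law of $\mathcal W$ and the unperturbed coverage are unchanged.

We attack only points with label $1$. Let $u_1=m_0/2$ and $u_2=(1+m_0)/2$. Shift the input by $\delta=r$ if $U\notin[u_1,u_2)$, and by $\delta=0$ otherwise. The new phase $U'=\operatorname{frac}(U+\omega\delta)$ has density
\[
1+\I_{[u_1,\,u_1+\omega r)}-\I_{[u_2,\,u_2+\omega r)} .
\]
The observed bit is $0$ when $\operatorname{frac}(U'+\omega e)<m(e+\delta)$. Replacing $m(e+\delta)$ by $m(e)$ changes the probability of this event by at most $2r$. The event then says that $U'$ lies in an arc of length $m(e)$, so its probability is within $\omega r$ of $m(e)$. If $|e|\le c_0/\omega$, the endpoints of the arc are within $2c_0$ of $0$ and $m_0$. In that case the arc contains $[u_1,u_1+\omega r)$ and avoids $[u_2,u_2+\omega r)$, and its probability is exactly $m(e)+\omega r$.

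Given $Y=1$, the attack thus lowers coverage by at least $\omega r-2r$ when $\mathcal W$ is good. It raises coverage by at most $\omega r+2r$ otherwise. Validity on this instance gives
\[
\mathrm{cov}-(1-\alpha)\ge\frac14\Big(\frac{\omega r}2-2r\Big)=\frac{r^{2/3}}8-\frac r2 .
\]
Together with \eqref{eq:regret}, this proves the theorem for small $r$.

\parbold{Realization by a fixed model} It remains to justify applying validity to this instance. Draw $D$ independent labels and responses, and place them at the points $H,2H,\dots,DH$. On the interval of length $H$ centered at each point, define $s(\cdot,1)$ by its response. Put $s(\cdot,1)=0$ elsewhere and $s(\cdot,0)=1$. Let the data be uniform on these $D$ labeled points. Each draw gives a fixed Borel score and a fixed distribution, and the attack is a function of the input. So the attacked coverage is at least $1-\alpha$ for each draw.

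Average over the draw. The resulting experiment can be coupled to agree with the one above unless two of the $n+1$ data points coincide or some offset exceeds $H/2-2r$ in absolute value. The probability of these events tends to zero as $D,H\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:two}}

Take $r=1$ and $x=0$. Applying \eqref{eq:tight} to the two constant functions shows that, almost surely, the rule outputs $0$ after two zeros and $1$ after two ones. Fix its randomness. Let $z$ be the first query, and let $z_0$ and $z_1$ be the second queries after the answers $0$ and $1$. If the second answer is ignored on a branch, set that query equal to $z$. The output is then
\[
f(z)+\big(f(z_0)-f(z)\big)_+-\big(f(z)-f(z_1)\big)_+ .
\]
For $f_t(v)=\I[u\cdot v\ge t]$, integration over $t$ gives
\[
g(u):=\int\big(Qf_t(0)-Pf_t(0)\big)dt=\E\Big[u\cdot(z-E)+\big(u\cdot(z_0-z)\big)_+-\big(u\cdot(z-z_1)\big)_+\Big].
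\]
Hence $g(u)-g(-u)=a\cdot u$ for some vector $a$. Integrating \eqref{eq:tight} over $t$ gives $h_K\le g\le\kappa h_K$. Therefore $a\cdot u+h_K(-u)\le\kappa h_K(u)$ for all $u$, which means that $a-\conv K\subseteq\kappa\conv K$.\qed

\end{document}
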